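# Which blocks may be dropped from an inexact block factorization preconditioner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Huang obtained eight preconditioners for three-by-three block saddle point matrices by dropping off-diagonal blocks from an inexact LDU factorization. We ask which blocks may be dropped when the matrix has $N+1$ block rows. The answer is given by an integer $\beta$, the largest alternating sum of the numbers of dropped blocks over an odd number of consecutive couplings. Assume that each pivot dominates the Schur complement formed from the preceding pivot, which can be arranged by scaling. Then the real eigenvalues of the preconditioned matrix are positive, and the others satisfy the sharp bound $\operatorname{Re}(1/\lambda)>1-\beta/2$. Thus positive stability holds for all such problems if and only if $\beta\le2$. Under the same assumption, the number of GMRES steps in the pivot norm is at most $\exp(C\beta^{1/3})$ times a polynomial in $N$, the inverse inf-sup constant and the number of digits required. The exponent $1/3$ cannot be lowered.

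**Key words.** multiple saddle point problem, block factorization, preconditioner, positive stability, GMRES

**AMS subject classifications.** 65F08, 65F10, 15A42

## 1. Introduction

We study preconditioned Krylov subspace methods for the system $Kx=f$ with

$$
K=\begin{pmatrix}
A_0&B_1^T&&\\
B_1&-A_1&\ddots&\\
&\ddots&\ddots&B_N^T\\
&&B_N&(-1)^NA_N
\end{pmatrix},\qquad N\ge1. \tag{1.1}
$$

All blocks are real. The matrix $A_0$ is symmetric positive definite (SPD), $A_1,\dots,A_N$ are symmetric positive semidefinite, and each $A_k+B_kB_k^T$ is SPD. The Schur complements $S_0=A_0$, $S_k=A_k+B_kS_{k-1}^{-1}B_k^T$ are then SPD, and $K$ is nonsingular. Such systems occur in poroelasticity and in PDE-constrained optimization [6, 7, 8].

For $N=1$, the spectra given by inexact diagonal, triangular and factorized preconditioners are analyzed together in [2]. GMRES estimates are given in [10, 11].

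For $N=2$, Song and Huang [1] treated the two couplings independently. A coupling may be kept in both triangular factors or in neither, and the first may also be kept in only one. Under upper bounds on the first two preconditioned blocks, they enclosed all eight resulting spectra in rectangles in the closed right half-plane. For an inexact triangular preconditioner, [3] placed the nonreal eigenvalues in the disc with center $1$ and radius $1$. Other LU and triangular variants are studied in [4, 5].

For general $N$, [6] showed that the exact triangular preconditioner gives the single eigenvalue $1$. It also showed that the exact block diagonal preconditioner with alternating signs gives a *positive stable* matrix, that is, one whose eigenvalues have positive real parts, when $A_1,\dots,A_N$ are all SPD or all zero. SPD preconditioners are treated in [7, 8, 9]. These works handle all couplings alike.

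Mixing the treatments as in [1] gives $4^N$ preconditioners, lying between the block diagonal one and the full factorization. One might expect all of them to behave at least as well as the block diagonal one. We show that this is false, and that the obstruction is an integer $\beta$ which depends only on the positions of the dropped blocks. For pivots satisfying the scaling condition (2.3), we prove the following.

1. Positive stability holds for all problems exactly when $\beta\le2$ (Corollary 4.4). This inequality is automatic for three block rows and can fail for four. With six block rows, even exact Schur complements can give an unstable matrix (Example 6.2).
2. If $\beta$ is bounded, the number of GMRES steps for a fixed tolerance is polynomial in $N$ and the inverse inf-sup constant, independently of the block sizes. In general there is an additional factor of at most $\exp(C\beta^{1/3})$ (Theorem 5.2).
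3. Such a factor does occur. If every second coupling is kept, GMRES can need $\exp(cN^{1/3})$ steps to halve the residual, although the same pivots give a polynomial count when all couplings are dropped (Theorem 5.3).

To our knowledge, these mixed preconditioners have not been analyzed for $N\ge3$. Several of our tools are classical. Rescaling by powers of $1-\lambda$ comes from Young's theory of SOR [12], and we combine it with a phase argument of the kind used for sectorial matrices [13]. The use of conformal maps for Krylov methods is surveyed in [14]. The construction of a worst initial residual follows the idea of [15].

We write $X\succeq Y$ if $X-Y$ is Hermitian positive semidefinite, and $\operatorname{Re}X=(X+X^*)/2$. The norm is the Euclidean or spectral norm, $\mathbb D(t,r)$ is the open disc with center $t$ and radius $r$, and powers and arguments are principal values. The letters $C,c$ without subscripts denote positive absolute constants. We put $B_0=0$.

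Section 2 defines the preconditioners, and Section 3 contains auxiliary lemmas. Eigenvalues are analyzed in Section 4 and GMRES in Section 5. Section 6 treats particular preconditioners, and Section 7 concludes.

## 2. The general form of the preconditioners

Choose SPD *pivots* $P_0,\dots,P_N$ and *switches* $y_k,z_k\in\{0,1\}$, $1\le k\le N$. Let

$$
M=L\,\operatorname{diag}\big(P_0,-P_1,\dots,(-1)^NP_N\big)\,U, \tag{2.1}
$$

where $L$ and $U$ are unit block bidiagonal matrices with

$$
L_{k,k-1}=(-1)^{k-1}y_kB_kP_{k-1}^{-1},\qquad U_{k-1,k}=(-1)^{k-1}z_kP_{k-1}^{-1}B_k^T .
$$

The preconditioners of [1] correspond to $N=2$, $A_1=0$ and $y_2=z_2$.

The number of blocks dropped at the $k$th coupling is $o_k=2-y_k-z_k$. We call $o=(o_1,\dots,o_N)$ the *pattern* of $M$, and

$$
\beta=\max\{\,o_i-o_{i+1}+o_{i+2}-\dots+o_{i+2j}\ :\ 1\le i\le i+2j\le N\,\} \tag{2.2}
$$

its *imbalance*. Clearly $\max_k o_k\le\beta\le N+1$.

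Put $\widetilde S_0=A_0$ and $\widetilde S_k=A_k+B_kP_{k-1}^{-1}B_k^T$. The pivots are called *dominant* if

$$
P_k\succeq\widetilde S_k,\qquad k=0,\dots,N. \tag{2.3}
$$

This holds for the exact pivots $S_k$, and more generally if $P_k\succeq S_k$ for all $k$. Any SPD pivots become dominant after they are multiplied, one after another, by suitable scalars.

Let $P=\operatorname{diag}(P_0,\dots,P_N)$. Replacing $K$ and $M$ by $P^{-1/2}KP^{-1/2}$ and $P^{-1/2}MP^{-1/2}$ preserves the forms (1.1) and (2.1), condition (2.3), and the spectrum of $M^{-1}K$. **In the rest of this section and in the proofs we use this normalization, so that $P_k=I$.** Dominance then means

$$
\Delta_k:=I-A_k-B_kB_k^T\succeq0,
$$

and it implies $\|K\|\le3$ and $\|M\|\le4$. Define

$$
H(w)=wK+(1-w)M,\qquad D_k=wA_k+(1-w)(I-y_kz_kB_kB_k^T).
$$

A number $w$ for which $H(w)$ is singular is called a *root*.

**Theorem 2.1.** *The following statements hold.*

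*(i) If $\lambda_i$ are the eigenvalues of $M^{-1}K$, then $\det H(w)=\pm\prod_i\big(1-w(1-\lambda_i)\big)$. Hence the roots are the numbers $1/(1-\lambda_i)$ with $\lambda_i\ne1$.*

*(ii) If the matrices*

$$
R_0=D_0,\qquad R_k=D_k+w^{o_k}B_kR_{k-1}^{-1}B_k^T\quad(1\le k\le N) \tag{2.4}
$$

*are successively nonsingular, then $w$ is not a root.*

*(iii) If all blocks are scalars, with $a_k=A_k$ and $b_k=B_k^2$, then $\det H(w)=\pm F_N$, where*

$$
F_{-1}=1,\qquad F_0=D_0,\qquad F_k=D_kF_{k-1}+b_kw^{o_k}F_{k-2}. \tag{2.5}
$$

*Proof.* We have $\det M=\pm1$ and $M^{-1}H(w)=I-w(I-M^{-1}K)$, which gives (i). Multiplying out (2.1) shows that $H(w)$ is block tridiagonal. Its diagonal blocks are $(-1)^kD_k$, its subdiagonal blocks are $w^{1-y_k}B_k$, and its superdiagonal blocks are $w^{1-z_k}B_k^T$. Block elimination produces the diagonal blocks $(-1)^kR_k$, which gives (ii). For (iii), multiply row $k$ by $(-1)^k$ and expand the determinant. ∎

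These identities are algebraic, so they remain valid for singular $K$.

## 3. Lemmas

**Lemma 3.1.** *There are real numbers $c_0,\dots,c_N$ such that $c_{k-1}+c_k=o_k$ for $1\le k\le N$, and*

$$
\min_i o_i-\beta/2\le c_k\le\beta/2\qquad(0\le k\le N).
$$

*Proof.* Solve the equations starting from any $c_0$. If $p<q$ and $q-p$ is odd, then $c_p+c_q=o_{p+1}-o_{p+2}+\dots+o_q$. Therefore

$$
\max_{k\text{ even}}c_k+\max_{k\text{ odd}}c_k=\beta .
$$

Adding $(-1)^kt$ to $c_k$ preserves the equations, and a suitable $t$ makes both maxima equal to $\beta/2$. The lower bound follows because every $c_k$ occurs in some equation. ∎

**Lemma 3.2.** *Let $\mu>1$ and $\rho=\sqrt{\mu^2-1}$. If $\|R-\mu I\|\le\rho$, then $R$ is nonsingular and $\|R^{-1}-\mu I\|\le\rho$.*

*Proof.* Nonsingularity follows from $\rho<\mu$. The hypothesis is equivalent to $R^*R-\mu(R+R^*)+I\preceq0$. Congruence with $R^{-1}$ gives the same inequality for $R^{-1}$. ∎

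**Lemma 3.3.** *Let $K$ be any matrix (1.1) with $A_1=\dots=A_N=0$, and let $a_0,b_1,\dots,b_N\in(0,1]$. Put $t_0=1/a_0$ and $t_k=1/(b_kt_{k-1})$. Then the pivots $P_k=t_kS_k$ are dominant. Moreover, the spectrum of $M^{-1}K$ contains that of the scalar problem with the same switches, the data $a_0,b_1,\dots,b_N$, and $a_1=\dots=a_N=0$.*

*Proof.* After normalization, $A_0=a_0I$ and $B_kB_k^T=b_kI$, so $\Delta_k\succeq0$. Choose a unit vector $v_N$ and set $v_{k-1}=B_k^Tv_k/\sqrt{b_k}$. Then $B_kv_{k-1}=\sqrt{b_k}\,v_k$. The vectors $v_k$, placed in their respective blocks, span a subspace invariant under $K$ and $M$. On it, these matrices act as in the scalar problem. ∎

Let $\Omega\subsetneq\mathbb C$ be a simply connected domain, and let $\varphi$ map it conformally onto $\mathbb D(0,1)$. We denote by $d_\Omega$ the hyperbolic distance with density $|\varphi'|/(1-|\varphi|^2)$.

**Lemma 3.4** (see [16, Chapter I]). *The following statements hold.*

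*(i) The density at $w$ lies between $1/(4\operatorname{dist}(w,\partial\Omega))$ and $1/\operatorname{dist}(w,\partial\Omega)$.*

*(ii) If $w\in\mathbb D(t,r)\subset\Omega$, then $d_\Omega(t,w)\le\operatorname{artanh}(|w-t|/r)$.*

*(iii) If $[0,1]\subset\Omega$ and $\varphi(0)=0$, then $|\varphi(1)|=\tanh d_\Omega(0,1)$. If $\Omega$ is also symmetric about the real axis, then $d_\Omega(0,1)$ is the integral of the density over $[0,1]$.*

## 4. Eigenvalue analysis of $M^{-1}K$

We first find a root-free region determined by $\beta$.

**Theorem 4.1.** *Assume one of the following:*

*(I) the pivots are dominant;*

*(II) the pivots are arbitrary SPD matrices, and $o_k\ge1$ for all $k$.*

*Then there is no root $w\notin(-\infty,0]\cup[1,\infty)$ satisfying*

$$
2|\arg(1-w)|+\beta\,|\arg w|\le\pi. \tag{4.1}
$$

*Proof.* By conjugation we may assume that $\arg w=-\theta\le0$ and $\arg(1-w)=\psi\ge0$. The angles $\theta$ and $\psi$ are both zero or both positive. Hence (4.1) gives

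$$
\beta\theta/2<\pi/2,\qquad \psi+\beta\theta/2\le\pi/2 .
$$

Take $c_k$ from Lemma 3.1 and put $X_k=w^{-c_k}R_k$. Since $c_{k-1}+c_k=o_k$, the recursion (2.4) becomes

$$
X_0=w^{-c_0}D_0,\qquad X_k=w^{-c_k}D_k+B_kX_{k-1}^{-1}B_k^T .
$$

The number $(1-w)w^{-c_k}$ has argument $\psi+c_k\theta$. Its real part is nonnegative because $|c_k|\le\beta/2$.

**Case I.** Here $D_k=A_k+(1-w)W_k$, where $W_k=I-A_k-y_kz_kB_kB_k^T\succeq0$. The coefficient of $A_k$ in $w^{-c_k}D_k$ has argument $c_k\theta\in(-\pi/2,\pi/2)$.

**Case II.** Here $D_k=wA_k+(1-w)I$. Lemma 3.1 gives $|c_k-1|\le\beta/2$, so the coefficient of $A_k$ in $w^{-c_k}D_k$ has argument $(c_k-1)\theta\in(-\pi/2,\pi/2)$.

In both cases $\operatorname{Re}(w^{-c_k}D_k)\succeq\gamma_kA_k$ for some $\gamma_k>0$. In particular, $\operatorname{Re}X_0$ is positive definite. If $\operatorname{Re}X_{k-1}$ is positive definite, then so is $\operatorname{Re}X_{k-1}^{-1}$. Consequently $\operatorname{Re}X_k$ dominates a positive multiple of the SPD matrix $A_k+B_kB_k^T$. By induction all $R_k$ are nonsingular, and Theorem 2.1(ii) applies. ∎

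**Theorem 4.2.** *Under (I) or (II), every real eigenvalue of $M^{-1}K$ is positive, and every nonreal eigenvalue satisfies*

$$
\operatorname{Re}\frac1\lambda>1-\frac\beta2. \tag{4.2}
$$

*Proof.* Zero is not an eigenvalue because $K$ is nonsingular. A negative eigenvalue would give a root in $(0,1)$, which Theorem 4.1 excludes.

Let $\lambda$ be nonreal and put $w=1/(1-\lambda)$. Let $\theta$ and $\psi$ be the angles at $0$ and $1$ of the triangle with vertices $0,1,w$, and put $\chi=2\psi+\theta$. The law of sines gives $|1-w|=\sin\theta/\sin(\theta+\psi)$. Thus

$$
\operatorname{Re}\frac1\lambda=1-\operatorname{Re}\frac1{1-w}=\frac12-\frac{\sin\chi}{2\sin\theta},
$$

and we must show that $\sin\chi<(\beta-1)\sin\theta$. Theorem 4.1 and $\theta+\psi<\pi$ give

$$
\pi-(\beta-1)\theta<\chi<2\pi-\theta .
$$

For $\beta=0$ this implies $\sin\chi<-\sin\theta$. For $\beta\ge1$ and $\chi>\pi$ we have $\sin\chi<0$. In the remaining case, $\chi\le\pi$ and $\beta\ge2$. Then $x=(\pi-\chi)/(\beta-1)$ satisfies $0\le x<\min\{\theta,\pi-\theta\}$, and

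$$
\sin\chi=\sin((\beta-1)x)\le(\beta-1)\sin x<(\beta-1)\sin\theta. \qquad ∎
$$

The bound (4.2) is sharp for every pattern.

**Theorem 4.3.** *Fix the switches and any matrix (1.1) with $A_1=\dots=A_N=0$. Let the pivots range over all dominant pivots of the form $P_k=t_kS_k$, $t_k>0$. Then the infimum of $\operatorname{Re}(1/\lambda)$ over the nonreal eigenvalues of the matrices $M^{-1}K$ equals $1-\beta/2$.*

*Proof.* Choose $p<q$, with $q-p$ odd, such that $o_{p+1}-o_{p+2}+\dots+o_q=\beta$. Put $\ell=o_{p+2}+o_{p+4}+\dots+o_{q-1}$.

We begin with a degenerate scalar problem. Let all $a_k$ be zero, and let $b_k=0$ for $k\le p$ and for $k>q$. If $q=p+1$, take $b_q=\varepsilon^2$. Otherwise take $b_{p+1}=b_q=\varepsilon$, and $b_k=1$ for $p+1<k<q$. Substituting $w=1-\varepsilon v$ gives $D_k=\varepsilon v(1-y_kz_kb_k)$.

The polynomial $F_N$ has a factor $F$ belonging to the indices $p,\dots,q$. By (2.5), $F$ is a sum over all collections of disjoint pairs $\{k-1,k\}$ of these indices. Each pair contributes a factor $b_kw^{o_k}$, and each unpaired index $k$ contributes a factor $D_k$. The number of unpaired indices is even, and there are four kinds of terms.

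- The term without unpaired indices is $\varepsilon^2w^{\beta+\ell}$.
- The term in which only $p$ and $q$ are unpaired is $\varepsilon^2v^2(1-y_qz_qb_q)w^\ell$.
- Any other term with two unpaired indices contains an end pair. It is a real multiple of $\varepsilon^3v^2$, up to $O(\varepsilon^4)$.
- All remaining terms are $O(\varepsilon^4)$.

Hence, for some real constant $\gamma$,

$$
\frac{F}{\varepsilon^2w^\ell}=1-\beta\varepsilon v+(1+\gamma\varepsilon)v^2+O(\varepsilon^2).
$$

This function is analytic in $(\varepsilon,v)$ near $(0,\mathrm i)$. By the implicit function theorem it has a zero

$$
v=\mathrm i+\tfrac12(\beta-\mathrm i\gamma)\varepsilon+O(\varepsilon^2).
$$

For small $\varepsilon>0$, the corresponding eigenvalue is nonreal and satisfies

$$
\operatorname{Re}\frac1\lambda=1-\operatorname{Re}\frac1{\varepsilon v}=1-\frac\beta2+O(\varepsilon).
$$

Now fix $\varepsilon$, and replace $a_0$ and the vanishing $b_k$ by small positive numbers. The eigenvalue moves by an arbitrarily small amount, and Lemma 3.3 transfers it to $K$. So the infimum is at most $1-\beta/2$. Theorem 4.2 gives the opposite inequality. ∎

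**Corollary 4.4.** *Fix the switches.*

*(i) The matrix $M^{-1}K$ is positive stable for all $K$ and all dominant pivots if and only if $\beta\le2$.*

*(ii) Suppose that all $o_k\in\{1,2\}$. Then $M^{-1}K$ is positive stable for all $K$ and all SPD pivots if and only if any two successive entries $2$ of the pattern are separated by an even number of entries $1$.*

*Proof.* By Theorems 4.2 and 4.3, the criterion in both parts is $\beta\le2$. In (ii), each sum in (2.2) equals $1$ plus the sum of the signs with which the entries $2$ occur. Under the parity condition these signs alternate, so the sum is at most $2$. If the condition fails for two successive entries $2$, the sum running from one to the other equals $3$. ∎

Near a fixed point of $(0,1)$, the region (4.1) has width of order $1/\beta$. The next region does not depend on the pattern. It has a cusp at $w=1$, which corresponds to $\lambda=0$.

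**Theorem 4.5.** *For dominant pivots and any pattern, there is no root in*

$$
\mathcal C=\{w:\ |w|<1,\ \ 8(|w|-\operatorname{Re}w)\le(1-|w|)^3\}.
$$

*Proof.* Let $w\in\mathcal C$, $\mu=2/(1-|w|)\ge2$ and $\rho=\sqrt{\mu^2-1}$. Let $\mathcal B$ consist of the square matrices $R$, of any order, with $\|R-\mu I\|\le\rho$. We have

$$
\frac{|1-w|^2}{(1-|w|)^2}=1+\frac{2(|w|-\operatorname{Re}w)}{(1-|w|)^2}\le1+\frac1{2\mu}\le\frac{\rho^2}{(\mu-\frac12)^2}. \tag{4.3}
$$

Clearly $I\in\mathcal B$. With $x=\operatorname{Re}(1-w)$, we have $|1-w|^2\le2x$ and $\mu x\ge2$. Hence $|1-w|^2+1\le2\mu x$, which says that $(1-w)I\in\mathcal B$.

Define $\Phi_0(R)=R^{-1}$ and $\Phi_i(R)=(1-w)I+w^iR^{-1}$ for $i=1,2$. By Lemma 3.2, $\Phi_0$ maps $\mathcal B$ into itself. From (4.3),

$$
\begin{aligned}
|1-w-\mu(1-w)|&=(\mu-1)|1-w|\le\rho(1-|w|),\\
|1-w-\mu(1-w^2)|&\le|1-w|\,(\mu-\tfrac12)(1+|w|)\le\rho(1-|w|^2).
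\end{aligned}
$$

Thus $\|\Phi_i(R)-\mu I\|\le|w|^i\rho+\rho(1-|w|^i)=\rho$ for $R\in\mathcal B$ and $i=1,2$. So all three maps preserve $\mathcal B$.

The recursion (2.4) can be written as

$$
R_k=V_k\operatorname{diag}\big(I,\ (1-w)I,\ \Phi_{o_k}(R_{k-1})\big)V_k^T,\qquad
V_k=\big(A_k^{1/2},\ \Delta_k^{1/2},\ B_k\big),
$$

with the third block absent for $k=0$. Since $V_kV_k^T=I$, induction gives $R_k\in\mathcal B$ for all $k$. Hence all $R_k$ are nonsingular. ∎

## 5. Convergence analysis of preconditioned GMRES

We consider unrestarted GMRES for $M^{-1}Kx=M^{-1}f$ in the inner product defined by $P$. After normalization, this is Euclidean GMRES for $T=M^{-1}K$. Its residuals are denoted by $r_m$, and $r_0$ is real. Let $\eta\in(0,1]$ be a lower bound for the inf-sup constant of $K$ in the pivot norm:

$$
\sigma_{\min}(P^{-1/2}KP^{-1/2})\ge\eta. \tag{5.1}
$$

For example, if $P_k\preceq\kappa S_k$ for all $k$, with $\kappa\ge1$, one may take $\eta^{-1}=\kappa(N+1)^2$. Indeed, when $K$ is normalized by the exact pivots, the inverses of its triangular factors have norm at most $N+1$.

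Eigenvalues alone do not control GMRES. However, the regions of Section 4 are root-free for a whole class of problems, and this yields a resolvent bound.

**Lemma 5.1.** *Fix the switches, and let $Z$ be the set of all roots of all problems with dominant pivots. If $|w|\le2$ and $\operatorname{dist}(w,Z)\ge\delta$, where $0<\delta\le1$, then every such normalized problem satisfies*

$$
\|H(w)^{-1}\|\le(54/\delta)^{(N+1)(N+2)}.
$$

*Proof.* Let $x=(x_0,\dots,x_N)$ be a complex vector. For $k=N,N-1,\dots,0$, choose a nonzero real subspace $\mathcal V_k$ that contains the real and imaginary parts of $x_k$ and, if $k<N$, also $B_{k+1}^T\mathcal V_{k+1}$. We can do this with $\dim\mathcal V_k\le2(N+1-k)$. Let the columns of $Q_k$ be an orthonormal basis of $\mathcal V_k$, and put

$$
A_k'=Q_k^TA_kQ_k,\qquad B_k'=Q_k^TB_kQ_{k-1},\qquad Q=\operatorname{diag}(Q_0,\dots,Q_N).
$$

Since $B_k^T\mathcal V_k\subset\mathcal V_{k-1}$, we have $B_k'B_k'^T=Q_k^TB_kB_k^TQ_k$. The primed blocks therefore define a problem (1.1) with dominant identity pivots, and $H'(w)=Q^TH(w)Q$. Its order $n$ is at most $(N+1)(N+2)$.

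Every root $w_i$ of this problem satisfies

$$
|1-w/w_i|\ge\frac{|w_i-w|}{2+|w_i-w|}\ge\frac\delta3 .
$$

Theorem 2.1(i) gives $|\det H'(w)|\ge(\delta/3)^n$. Since $\|H'(w)\|\le18$, it follows that $\sigma_{\min}(H'(w))\ge(\delta/54)^n$. Finally, $x=QQ^Tx$, so

$$
\|H(w)x\|\ge\|H'(w)Q^Tx\|\ge(\delta/54)^n\|x\|. \qquad ∎
$$

**Theorem 5.2.** *Let the pivots be dominant, let (5.1) hold, and let $0<\tau<1$. For all switches, block sizes and initial residuals, $\|r_m\|\le\tau\|r_0\|$ as soon as*

$$
m\ge\frac{C}{\eta}\,\exp\big(C\beta^{1/3}\big)\Big(N^2\log\frac{2N}{\eta}+\log\frac1\tau\Big).
$$

*Proof.* Put

$$
\bar\beta=\max\{\beta,1\},\qquad \alpha=\frac1{4\bar\beta},\qquad t_*=1-\tfrac12\bar\beta^{-2/3},\qquad \delta=\frac{\eta}{1200\bar\beta}.
$$

Then $1/2\le t_*\le1-\alpha$.

**Step 1: root-free discs.** For $0\le t<1$, the disc $\mathbb D(t,(1-t)^{3/2}/200)$ lies in $\mathcal C$. Indeed, if $t\le1/2$, its points satisfy $|w|-\operatorname{Re}w\le0.01$ and $1-|w|\ge0.495$. If $t\ge1/2$, they satisfy

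$$
|w|-\operatorname{Re}w=\frac{(\operatorname{Im}w)^2}{|w|+\operatorname{Re}w}\le10^{-4}(1-t)^3,\qquad 1-|w|\ge\frac{1-t}2 .
$$

For $1/2\le t\le1-\alpha$, the points of $\mathbb D(t,\alpha)$ satisfy (4.1). This is clear for real points, which lie in $(0,1)$. For a nonreal point, write $|\operatorname{Im}w|=\alpha\sin\vartheta$ with $0<\vartheta<\pi/2$. Since $\operatorname{Re}w>1/4$, we have $\beta|\arg w|\le4\beta\alpha\sin\vartheta\le\vartheta$. Since $\operatorname{Re}(1-w)>\alpha(1-\cos\vartheta)$, we also have $2|\arg(1-w)|\le\pi-\vartheta$.

By Theorems 4.5 and 4.1, neither family of discs meets $Z$.

**Step 2: a domain with bounded resolvent.** Let $\Omega$ be the union of the discs

$$
\mathbb D\big(t,(1-t)^{3/2}/400\big)\ \ (0\le t\le t_*),\qquad
\mathbb D(t,\alpha-\delta)\ \ (t_*\le t\le1-\alpha),\qquad
\mathbb D(1,3\delta).
$$

It contains $[0,1]$. It is simply connected, since it contracts along vertical lines onto an interval.

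The first two families have distance at least $\delta$ from $Z$. On the last disc,

$$
\sigma_{\min}(H(w))\ge\eta-|1-w|\,\|K-M\|\ge\eta-21\delta\ge\eta/2 .
$$

Together with Lemma 5.1, this gives $\|H(w)^{-1}\|\le\Lambda:=(54/\delta)^{(N+1)(N+2)}$ throughout $\Omega$.

We estimate $d=d_\Omega(0,1)$ by passing through the points $t_*$, $1-\alpha$ and $1-2\delta$. Lemma 3.4(i) and (ii) give

$$
\begin{aligned}
d&\le\int_0^{t_*}\frac{400\,dt}{(1-t)^{3/2}}+\frac{1-t_*}{\alpha-\delta}+\operatorname{artanh}\frac{\alpha-2\delta}{\alpha-\delta}+\operatorname{artanh}\frac23\\
&\le C\bar\beta^{1/3}+\frac12\log\frac{600}\eta .
\end{aligned}\tag{5.2}
$$

**Step 3: the residual.** The function $g(w)=w\,r_m^TH(w)^{-1}Kr_0$ is analytic in $\Omega$, where it is bounded by $6\Lambda\|r_m\|\|r_0\|$. Near zero,

$$
g(w)=\sum_{i\ge0}w^{i+1}\,r_m^TT(I-T)^ir_0 .
$$

The GMRES residual $r_m$ is orthogonal to $Tr_0,\dots,T^mr_0$. Hence $g$ vanishes at zero to order at least $m+1$, and $g(1)=r_m^Tr_0=\|r_m\|^2$.

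Let $\varphi$ map $\Omega$ conformally onto the unit disc, with $\varphi(0)=0$. The Schwarz lemma for $g\circ\varphi^{-1}$ and Lemma 3.4(iii) give

$$
\|r_m\|\le6\Lambda(\tanh d)^m\|r_0\|\le6\Lambda\exp(-me^{-2d})\|r_0\| .
$$

Since $\bar\beta\le N+1$, we have $\log(6\Lambda)\le CN^2\log(2N/\eta)$. The assertion now follows from (5.2). ∎

To show that the exponent $1/3$ cannot be lowered, we keep every second coupling in both factors and drop the others. The preconditioner then treats the interior unknowns in independent pairs.

**Theorem 5.3.** *Let $N=2j+1$ and $o=(2,0,2,\dots,0,2)$, so that $\beta=N+1$. For every sufficiently large $j$, there are a matrix (1.1), pivots $P_k=I$ and a real residual $r_0\ne0$ such that*

$$
(1-4j^{-2/3})P_k\preceq\widetilde S_k\preceq P_k\quad(0\le k\le N),\qquad \sigma_{\min}(K)\ge\tfrac18j^{-2/3}, \tag{5.3}
$$

*and*

$$
\|r_m\|\ge\tfrac12\|r_0\|\qquad\text{for all }m\le\tfrac14\exp\big(j^{1/3}/12\big).
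$$

*Proof.* Put $h=j^{-1/3}$.

**Step 1: an arc of roots close to $(0,1)$.** For $1\le\xi\le2$, let $t=1-\xi h^2$. Consider the scalar problem with

$$
a_0=1,\qquad a_k=0\ \ (k\ge1),\qquad b_k=1\ \ (k\text{ odd}),\qquad b_k=t^2\ \ (k\ge2\text{ even}). \tag{5.4}
$$

Substitute $w=t(1+\zeta/j)$ in (2.5), and put $f_i=hF_{2i+1}/t^{2i}$ and $g_i=F_{2i}/t^{2i}$. Then $f_0=h(1-w+w^2)$, $g_0=1$, and

$$
g_i=g_{i-1}+\frac{(1-w)(1-t^2)}{ht^2}f_{i-1},\qquad
f_i=\Big(1+\frac\zeta j\Big)^2f_{i-1}+h(1-w)g_i .
$$

Uniformly for $|\zeta|\le6$ and $1\le\xi\le2$, we have $1-w=\xi h^2+O(h^3)$ and $1-t^2=2\xi h^2+O(h^4)$. The matrix taking $(f_{i-1},g_{i-1})^T$ to $(f_i,g_i)^T$ is independent of $i$. Since $h^3=1/j$, it equals

$$
I+\frac1j\big(\Gamma+O(h)\big),\qquad \Gamma=\begin{pmatrix}2\zeta&\xi\\2\xi^2&0\end{pmatrix}.
$$

Consequently, as $j\to\infty$, we have the uniform convergence

$$
f_j\longrightarrow(e^\Gamma)_{12}=\xi e^\zeta\,\frac{\sinh\omega}{\omega},\qquad \omega^2=\zeta^2+2\xi^3 .
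$$

The limit has a simple zero at $\zeta_\xi=\mathrm i\sqrt{\pi^2+2\xi^3}$, and no other zero in the disc $|\zeta-\zeta_\xi|\le1/2$. This disc lies in $|\zeta|<6$. By Rouché's theorem, for large $j$ and all $\xi\in[1,2]$, the polynomial $f_j$ has exactly one zero in the disc. By uniqueness, this zero depends continuously on $\xi$.

Since $f_j$ is a nonzero multiple of $F_N$, we obtain a continuous family of roots $w(\xi)$ with

$$
|w(\xi)-(1-\xi h^2)|\le6/j,\qquad1\le\xi\le2. \tag{5.5}
$$

**Step 2: joining the arc to $\lambda=1$.** Starting from (5.4) with $\xi=1$, define

$$
a_k(s)=(1-s)a_k+s,\qquad b_k(s)=(1-s)b_k,\qquad 0\le s\le1. \tag{5.6}
$$

At $s=1$ we have $K=M$. The eigenvalues of a matrix depending continuously on one real parameter can be numbered so that each is continuous [17, Section II.5.2]. Hence a continuous path of eigenvalues of the problems (5.6) joins $1-1/w(1)$ to $1$.

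Let $E$ be the union of this path, the arc $\{1-1/w(\xi):1\le\xi\le2\}$, and their complex conjugates. Then $E$ is compact and connected, and $1\in E$. Each point of $E$ is an eigenvalue of $M^{-1}K$ for a problem (5.4) or (5.6).

**Step 3: all these problems satisfy (5.3).** The first condition follows from $1-4h^2\le t^2\le1$. For (5.4), ordering the even unknowns first gives

$$
K=\begin{pmatrix}ee^T&G^T\\G&0\end{pmatrix},\qquad
K^{-1}=\begin{pmatrix}0&G^{-1}\\G^{-T}&-G^{-T}ee^TG^{-1}\end{pmatrix}.
$$

Here $e$ is the first unit vector, and $G$ is upper bidiagonal with diagonal $1$ and superdiagonal $t$. Thus

$$
\|K^{-1}\|\le\frac1{1-t}+\frac1{1-t^2}\le\frac2{h^2}.
$$

For (5.6), we have $\|K(s)-K(0)\|\le3s$. Also, the symmetric part of $\operatorname{diag}((-1)^k)K(s)$ is $\operatorname{diag}(a_k(s))\succeq sI$. Therefore

$$
\sigma_{\min}(K(s))\ge\max\{s,\ h^2/2-3s\}\ge h^2/8 .
$$

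**Step 4: polynomials on $E$.** Let $E'$ be the image of $E$ in the Riemann sphere under $w=1/(1-\lambda)$. It is compact and connected, and it contains $\infty$. By Theorem 4.2 it does not meet $[0,1]$.

The component $\Omega$ of its complement that contains $[0,1]$ is therefore a simply connected proper subdomain of $\mathbb C$, symmetric about the real axis. By (5.5), $\operatorname{dist}(t,\partial\Omega)\le6/j$ for $1-2h^2\le t\le1-h^2$. Lemma 3.4(i) and (iii) yield

$$
d:=d_\Omega(0,1)\ge h^2\cdot\frac j{24}=\frac{j^{1/3}}{24}.
$$

Let $\varphi$ map $\Omega$ conformally onto the unit disc with $\varphi(0)=0$, and let $m=\lfloor\frac14\exp(j^{1/3}/12)\rfloor$. Let $\Pi$ be the set of real polynomials $p$ of degree at most $m$ with $p(0)=1$.

For $p\in\Pi$, the function $p(1-1/w)\varphi(w)^m$ is analytic in $\Omega$. The boundary of $\Omega$ in the sphere lies in $E'$. The maximum principle, applied at $w=1$, gives

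$$
\max_E|p|\ge(\tanh d)^m\ge1-2me^{-2d}\ge\tfrac12. \tag{5.7}
$$

**Step 5: the initial residual.** The integral $\int|p|^2\,d\nu$ is convex and continuous in $p\in\Pi$. It is affine and continuous in $\nu$ on the weak-* compact convex set of probability measures on $E$. By the minimax theorem [18] and (5.7), there is one $\nu$ for which the integral is at least $1/4$ for all $p\in\Pi$. Only finitely many moments of $\nu$ are involved. By Carathéodory's theorem, we may therefore assume that $\nu$ has finitely many atoms $\lambda_i$, with weights $\nu_i$.

For each $i$, choose a scalar problem from Step 2 with eigenvalue $\lambda_i$ and a unit eigenvector $u_i+\mathrm iv_i$, where $u_i$ and $v_i$ are real. Take two copies of this problem, with initial residuals $\sqrt{\nu_i}\,u_i$ and $\sqrt{\nu_i}\,v_i$.

After a permutation, the direct sum of all these copies is a problem (1.1) with diagonal matrices $A_k,B_k$ and identity pivots. It satisfies (5.3). Moreover, $\|r_0\|=1$ and

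$$
\|p(T)r_0\|^2=\sum_i\nu_i|p(\lambda_i)|^2\ge\tfrac14\qquad(p\in\Pi).
$$

Thus $\|r_m\|\ge1/2$, and the earlier residuals are at least as large. ∎

**Corollary 5.4.** *Let $m(N)$ be the largest number of GMRES steps needed to reach $\|r_m\|\le\|r_0\|/4$, over all switches, all block sizes, all problems with dominant pivots satisfying (5.1) with $\eta=1/N$, and all $r_0$. For large $N$,*

$$
\exp(cN^{1/3})\le m(N)\le\exp(CN^{1/3}).
$$

*If only patterns with $\beta\le2$ are allowed, then $O(N^3\log N)$ steps suffice.*

*Proof.* The upper bounds follow from Theorem 5.2 and $\beta\le N+1$. Theorem 5.3 gives the lower bound for odd $N$, since $j^{-2/3}/8\ge1/N$ for large $j$. For even $N$, append an uncoupled block with $A_N=P_N=1$, $B_N=0$ and zero initial residual. ∎

**Remark 5.5.** The matrices of Theorem 5.3 have condition number $O(N^{2/3})$. With the same matrices and pivots, every pattern with $\beta\le2$ halves its residual in $O(N^{8/3}\log N)$ steps. The slow convergence is therefore caused by the choice of retained couplings. The accuracy in (5.3) refers to $\widetilde S_k$, not to $S_k$. The block sizes in the example are necessarily large, since GMRES terminates after at most as many steps as there are unknowns.

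## 6. Particular preconditioners and examples

For $N=2$, (2.2) reduces to $\beta=\max\{o_1,o_2\}$. Table 1 lists the consequences of Theorem 4.2 for the preconditioners of [1], in the notation of that paper.

**Table 1.** The eight preconditioners of [1], with dominant pivots.

| Preconditioner | Pattern | $\beta$ | Nonreal eigenvalues |
|---|---|---|---|
| $M_d$ | $(2,2)$ | 2 | $\operatorname{Re}\lambda>0$ |
| $M_{ut},M_{lt}$ | $(1,2)$ | 2 | $\operatorname{Re}\lambda>0$ |
| $M_{f_1}$ | $(0,2)$ | 2 | $\operatorname{Re}\lambda>0$ |
| $M_{f_2}$ | $(2,0)$ | 2 | $\operatorname{Re}\lambda>0$ |
| $M_{f_3},M_{f_4}$ | $(1,0)$ | 1 | $\lvert\lambda-1\rvert<1$ |
| $M_{f_5}$ | $(0,0)$ | 0 | $\lvert\lambda-\frac12\rvert<\frac12$ |

The three preconditioners with $\beta\le1$ are the ones that performed best in most of the experiments of [1]. The table does not replace the bounds of [1], whose hypotheses allow some pivots that are not dominant. The slow pattern of Theorem 5.3 is obtained by repeating the pattern of $M_{f_2}$.

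The following examples are computed exactly. For a scalar problem, put $s=-\lambda$ and $G_k(s)=(1+s)^{k+1}F_k(1/(1+s))$. Then $G_{-1}=1$, $G_0=a_0+s$, and

$$
G_k=\big(a_k+s(1-y_kz_kb_k)\big)G_{k-1}+b_k(1+s)^{2-o_k}G_{k-2}.
$$

The zeros of $G_N$ are the negatives of the eigenvalues. By Lemma 3.3, Examples 6.1 and 6.2 apply to every $K$ with the stated number of block rows and $A_1=\dots=A_N=0$.

**Example 6.1 (four block rows).** For $N=3$, the patterns with $\beta\ge3$ are $(2,1,2)$, $(2,0,1)$, $(1,0,2)$ and $(2,0,2)$. For the last one, take $P_0=3A_0$ and $P_k=\widetilde S_k$ for $k\ge1$. Then $a_0=1/3$, all $b_k=1$, and

$$
3G_3=3s^4+7s^3+8s^2+2s+3 .
$$

The first column of the Routh array is $3,\ 7,\ 50/7,\ -47/50,\ 3$. It has two sign changes, so $M^{-1}K$ has eigenvalues with negative real part.

**Example 6.2 (exact Schur complements).** Let $N=5$ and $P_k=S_k$. The block diagonal preconditioner gives a positive stable matrix. Restoring only the middle coupling, in both factors, gives $o=(2,2,0,2,2)$ and $\beta=4$. Now

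$$
G_5=s^6+3s^5+6s^4+7s^3+7s^2+4s+1 .
$$

The first column of the Routh array is $1,\ 3,\ 11/3,\ 26/11,\ 19/26,\ -1/19,\ 1$. Thus restoring one exact coupling destroys positive stability.

**Example 6.3 (the need for scaling).** If a coupling is kept in both factors, some condition on the pivots is needed. For $N=1$, $o_1=0$, $a_1=0$ and $a_0=b_1=4$, we obtain $G_1=(s-2)^2$. Hence $-2$ is an eigenvalue, although $\beta=0$.

## 7. Conclusions

We have classified the $4^N$ preconditioners obtained by dropping off-diagonal blocks from an inexact factorization of (1.1). For dominant pivots, positive stability is guaranteed exactly when the imbalance $\beta$ is at most two. This restriction cannot appear with three block rows. When no coupling is kept in both factors, it becomes a parity rule valid for all SPD pivots.

For dominant pivots, the same integer bounds the cost of GMRES in the pivot norm. If the inverse inf-sup constant is polynomial in $N$, bounded imbalance gives a polynomial number of steps, whereas the alternating pattern can require $\exp(cN^{1/3})$ steps. The lower bound is proved for this pattern only, and we do not claim that every pattern with large imbalance is slow. We have not optimized the constants or the factor $N^2$ in Theorem 5.2.
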